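# High-Precision Geometric Random Walk Kernels in Matrix Multiplication Time per Edge Label

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric random walk kernel between unlabeled graphs with $n$ vertices can be computed in $O(n^3)$ time (Vishwanathan et al., 2010). For dense graphs with $d$ edge labels, the known high-precision methods either slow down polynomially as the decay factor nears its critical value, or take at least $n^4$ time. We give a randomized algorithm for directed, labeled graphs with non-negative weights that reaches additive error $\varepsilon$ in $d\,n^{\omega+o(1)}\operatorname{polylog}(d\kappa/\varepsilon)$ arithmetic operations. Here $\omega\le 9/4$ is the exponent of matrix multiplication, and $\kappa$ is a given bound on the total discounted weight of the common walks. Up to the same logarithmic factors, the kernel matrix of $m=n^a$ graphs costs $d\,n^{2+1/(4+4a)+o(1)}$ per entry. The exponent $\omega$ cannot be lowered without a faster algorithm for counting triangles. The main tool is a method that sparsifies many diagonal rescalings of one dense matrix at once, preserving their row and column sums, without writing any of them down.

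**Keywords:** graph kernels, random walks, generalized Sylvester equations, M-matrices, spectral sparsification, effective resistance

## 1. Introduction

The edges of a molecule carry bond types, and those of a protein model record different kinds of contact. A useful comparison of such objects has to respect these labels. Random walk kernels (Gärtner et al., 2003; Kashima et al., 2003) do so by summing over pairs of walks with matching labels. In the geometric kernel, a pair of walks of length $t$ is discounted by $\lambda^t$.

Vishwanathan et al. (2010) placed these kernels in one framework and reduced their cost from $O(n^6)$ to $O(n^3)$ for unlabeled graphs. Their Theorem 4 gives the geometric kernel matrix of $m$ unlabeled graphs in $O(mn^3+m^2n^2)$ time. With $d$ labels they obtain $O(dn^3)$ time *per iteration*, and they list the complexity of the underlying generalized Sylvester equation as unknown. The iteration count is governed by $1/(1-\lambda\xi_1)$, where $\xi_1$ is the spectral radius of the product graph. A small $\lambda$ keeps this count low, but it also suppresses the long walks (Sugiyama and Borgwardt, 2015).

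Later work has taken two directions. Low-rank approximations (Kang et al., 2012) and Monte Carlo estimators (Choromanski et al., 2024; Iamaletdinov et al., 2026) trade precision for speed. At high precision, the best bound we know that avoids polynomial dependence on the conditioning is due to Ahmadinejad et al. (2019). It is nearly linear in the number of edges of the product graph, which can be of order $n^4$. Chistikov and Rino (2026) showed that interleaving the moves of two automata gives a product with $O(n^3)$ transitions. Combining these two ideas yields a nearly cubic algorithm, which we record as Theorem 15(c).

Our main result goes below the size of even the interleaved product. For non-negative weights, the entire computation costs polylogarithmically many $n\times n$ matrix products per label. The logarithms involve the accuracy and a given bound $\kappa$ on the total walk weight. For undirected graphs one may take $\kappa=n^2/(1-\lambda\xi_1)$. With a fixed label set and polynomially bounded $\kappa/\varepsilon$, this gives $n^{2.25+o(1)}$ operations.

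The bound covers all operations, including the construction of a preconditioner, and that construction is the main difficulty. General methods for recovering graph-structured preconditioners from matrix-vector products (Jambulapati et al., 2023) optimize over all vertex pairs, of which the product graph has about $n^4$. The usual sparsifiers for directed graphs (Cohen et al., 2017; Jambulapati et al., 2024; Peng et al., 2026) read every edge.

### 1.1 Paper Outline

Section 2 collects notation and the published tools we use. Section 3 defines the kernel and rewrites it as a linear system built from copies of the input matrices. Section 4 sparsifies these copies and proves the main result, Theorem 15. Section 5 gives three extensions and a conditional lower bound, and Section 6 discusses limitations.

## 2. Preliminaries

We count arithmetic operations, comparisons, square roots and draws of uniform random numbers at unit cost. With the parameters of Theorem 15, put $\mathcal L=\log(2mnd\kappa/\varepsilon)$. The notation $\tilde O$ hides a fixed power of $\mathcal L$. A positive number $x$ is *moderate* if $|\log x|=\tilde O(1)$.

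Claims about randomized procedures hold *with high probability*, meaning that they fail with probability at most $e^{-c\mathcal L}$ for a constant $c$ of our choice. We use $e^{O(\mathcal L)}$ such claims, so a union bound covers them all. A procedure that exceeds its time budget is aborted.

### 2.1 Linear Algebra Concepts

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_u$ for a standard basis vector, and $M^+$ for the pseudoinverse. Unmarked norms are Euclidean or spectral, and $\|x\|_M^2=x^\top Mx$. For positive semi-definite matrices, including scalars, $X\approx_aY$ means $Y/a\preceq X\preceq aY$.

Let $\mathsf{MM}(n,s)\ge ns$ be the cost of multiplying an $n\times n$ matrix by an $n\times s$ matrix. Then $\mathsf{MM}(n,n)=n^{\omega+o(1)}$ with $\omega\le9/4$ (OpenAI, 2026). For fixed $b\ge1$, $\mathsf{MM}(n,n^b)\le n^{1+b+1/(4b)+o(1)}$ (Uznański, 2026). These two estimates serve only to give numerical exponents.

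**Fact 1 (Matrix Bernstein inequality; Tropp, 2012)** *Let $Z$ be a sum of independent, mean-zero $N\times N$ random matrices, each of norm at most $a$. If $\|\mathbb EZZ^\top\|\le v$ and $\|\mathbb EZ^\top Z\|\le v$, then $\Pr(\|Z\|\ge t)\le2N\exp(-t^2/(2v+2at/3))$.*

A standard consequence is the following. Suppose $c_e\ge0$ and $\sum_ec_eb_eb_e^\top\preceq M$. Let $\chi_e$ be independent Bernoulli variables with means $\pi_e\ge\min\{1,Kc_eb_e^\top M^+b_e\}$, where $K$ is at least a large constant times $\mathcal L$. Then, with high probability,

$$-\tfrac12M\preceq\sum_e(\chi_e/\pi_e-1)\,c_eb_eb_e^\top\preceq\tfrac12M.\tag{1}$$

A *solver* for $M$ takes a vector $b$ and a moderate $\delta$, and returns $x$ with $\|x-M^+b\|\le\delta\|b\|$.

**Lemma 2** *Let $M$ and $M'$ be invertible, with $\|M\|$ and $\|M^{-1}\|$ moderate. Suppose $I-M'^{-1}M$ has operator norm at most $1/2$ in some norm that is within a moderate factor of the Euclidean norm. Then a solver for $M$ needs only $\tilde O(1)$ vector operations, products with $M$, and calls to a solver for $M'$.*

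**Proof** Start from $x=0$, and repeatedly add to $x$ the computed value of $M'^{-1}(b-Mx)$. An error $y$ becomes $(I-M'^{-1}M)y$ plus a vector of length at most $\delta\|M\|\|y\|$. For a sufficiently small moderate $\delta$, each step therefore contracts the error by $3/4$ in the given norm. ∎

### 2.2 Graph Concepts

For a pair $e=(u,v)$ put $b_e=b_{uv}=\mathbf 1_u-\mathbf 1_v$. An edge set with positive weights $w_e$ has *Laplacian* $L=\sum_ew_eb_eb_e^\top$. The *effective resistance* between connected vertices is $R_L(u,v)=b_{uv}^\top L^+b_{uv}$. It does not increase when edges are added. With unit weights on $\nu$ vertices, the non-zero eigenvalues of $L$ lie in $[\nu^{-2},\nu]$.

Call a matrix *dominant* if its off-diagonal entries are non-positive and its diagonal entries, row sums and column sums are all positive and moderate.

**Fact 3 (Spielman and Teng, 2014; Cohen et al., 2018)** *Laplacians with moderate weights, and dominant matrices, have solvers whose cost is $\tilde O(1)$ times the dimension plus the number of non-zero entries.*

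The second case is an Eulerian Laplacian system, once an extra vertex is added to absorb the row and column sums.

**Fact 4 (Spielman and Srivastava, 2011)** *Let $M=\gamma I+L$, where $L$ has at most $2n$ vertices and $\tilde O(n)$ edges, and $\gamma$ and the weights are moderate. In $\tilde O(n)$ operations one can find points $z_u\in\mathbb R^D$, with $D=O(\mathcal L)$, such that for all $u,v$*
$$\|b_{uv}\|_{M^{-1}}\le\|z_u-z_v\|\le2\|b_{uv}\|_{M^{-1}}.$$

Here $\gamma I$ is realized by edges to a ground vertex. We call any map from the vertices to $\mathbb R^D$ an *embedding*.

An $n\times n$ matrix will be viewed as a weighted bipartite graph. Its vertex set $V$ is the disjoint union of the rows and the columns, and an edge $e=(u,v)$ joins row $u$ to column $v$. The next notion is a variant of the directed approximation of Cohen et al. (2017).

**Definition 5** *Let $w$ be edge weights on such a graph, and let $L$ be a Laplacian on $V$. An $\eta$-sparsifier of $w$ relative to $L$ is a real vector $\tilde w$ on the same edges, with $\tilde O(n)$ non-zero entries, such that:*

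1. *$\tilde w$ and $w$ have the same row and column sums, that is, $\sum_e(\tilde w_e-w_e)b_e=0$;*
2. *$\big|\sum_{e=(u,v)}(\tilde w_e-w_e)x_uy_v\big|\le\eta\|x\|_L\|y\|_L$ for all $x,y\in\mathbb R^V$;*
3. *$\sum_e\max\{0,-\tilde w_e\}\,b_eb_e^\top\preceq\eta L$.*

## 3. Random Walk Graph Kernels

### 3.1 Kernel Definition

A labeled graph $G$ is given by non-negative matrices $A_1,\dots,A_d\in\mathbb R^{n\times n}$, together with starting and stopping vectors $p,q\in[0,1]^n$. The entry $(A_l)_{ij}$ is the weight of the edge from $j$ to $i$ under label $l$. For two graphs put

$$W_\times=\sum_{l=1}^dA_l\otimes A'_l,\qquad p_\times=p\otimes p',\qquad q_\times=q\otimes q'.$$

Let $\xi_1$ be the spectral radius of $W_\times$. For $\lambda>0$ with $\lambda\xi_1<1$, the geometric kernel is

$$k_\lambda(G,G')=q_\times^\top R\,p_\times,\qquad R=(I-\lambda W_\times)^{-1}=\sum_{t\ge0}\lambda^tW_\times^t.$$

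We call the pair *$\kappa$-bounded* if $\lambda\xi_1<1$ and $\mathbf 1^\top R\mathbf 1\le\kappa$.

### 3.2 Special Cases

For discrete labels, $A_l$ holds the edges with label $l$. The definition also covers every edge kernel that has a $d$-dimensional feature map with non-negative coordinates.

If $W_\times$ is symmetric, we may take $\kappa=n^2/(1-\lambda\xi_1)$. If the columns of $\lambda W_\times$ sum to at most $1-\gamma$, we may take $\kappa=n^2/\gamma$. The latter case includes marginalized kernels on discrete labels whose stopping probabilities are at least $\gamma$.

### 3.3 Interleaved Product Graphs

We now let the two walkers move in turn, as in the nodding product of Chistikov and Rino (2026).

Put $\vartheta=\varepsilon/(2d\kappa^3)$. Let $a_l$ and $a'_l$ be the largest entries of $A_l$ and $A'_l$, and put $c_l=\lambda a_la'_l$. Omit the labels with $c_l<\vartheta$. Obtain $\hat A_l$ from $A_l/a_l$ by erasing the entries below $\vartheta$, and define $\hat A'_l$ likewise. Note that $\hat A_l$ does not depend on $G'$.

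Let $X$ stack the matrices $I\otimes\hat A'_l$ vertically, let $Y$ place the matrices $c_l\hat A_l\otimes I$ side by side, and set

$$Q=\begin{pmatrix}0&Y\\X&0\end{pmatrix},\qquad\Lambda=(1+dn)(1+dn\kappa)\kappa+dn^2.$$

Thus $Q$ consists of at most $2dn$ blocks of size $n\times n$. Each is a multiple of some $\hat A_l$ or $\hat A'_l$, and its row indices are disjoint from its column indices.

**Lemma 6** *For a $\kappa$-bounded pair, all retained $c_l$ are moderate, $Q$ has spectral radius below one, and $\mathbf 1^\top(I-Q)^{-1}\mathbf 1\le\Lambda$. The upper left block $\hat R$ of $(I-Q)^{-1}$ satisfies $\|(R-\hat R)p_\times\|_1\le\varepsilon/2$.*

**Proof** Since $\lambda W_\times\le R$ entrywise, $c_l\le\kappa$. The entries of $\lambda W_\times-YX$ therefore lie in $[0,d\kappa\vartheta]$. In particular $0\le YX\le\lambda W_\times$, so $YX$ and $Q$ have spectral radius below one, and $\hat R=(I-YX)^{-1}\le R$. The identity $R-\hat R=R(\lambda W_\times-YX)\hat R$ bounds the error by $\kappa^2\cdot d\kappa\vartheta=\varepsilon/2$. Finally, block inversion gives
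$$\mathbf 1^\top(I-Q)^{-1}\mathbf 1\le(\mathbf 1+X^\top\mathbf 1)^\top\hat R\,(\mathbf 1+Y\mathbf 1)+dn^2\le\Lambda.\qquad∎$$

## 4. Efficient Computation

Table 1 compares our bounds with earlier ones.

| Method | Operations |
|---|---|
| Fixed-point iteration (Vishwanathan et al., 2010) | $O(dn^3)$ per step, about $\log(1/\varepsilon)/(1-\lambda\xi_1)$ steps |
| Conjugate gradient (Vishwanathan et al., 2010) | $O(dn^3)$ per step, up to $n^2$ steps |
| M-matrix solver (Ahmadinejad et al., 2019, with Fact 3) | $\tilde O(n^4)$ in total |
| Theorem 15(c) | $\tilde O(n^3)$ in total |
| Theorem 15(a) | $\tilde O(dn^{\omega+o(1)})$ in total |
| Theorem 15(b), $m=n^a$ graphs | $\tilde O(dn^{2+1/(4+4a)+o(1)})$ per pair |

*Table 1: Cost for dense graphs with $d$ discrete labels. In the first two rows, fast matrix multiplication lowers the cost of a step but leaves the number of steps unchanged.*

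We will rescale the rows and columns of $I-Q$ to make it dominant, and then precondition it with a sparse matrix. The rescaling makes all blocks of $Q$ different, and together they may have order $n^3$ non-zero entries. Sections 4.1–4.4 sparsify them without listing these entries. Section 4.5 assembles the solver.

### 4.1 Sampling Through Shared Products

Until Proposition 14, fix an $n\times n$ matrix $A$ whose non-zero entries lie in $[1,2]$.

**Definition 7** *A* table *assigns independent uniform numbers $t_e\in[0,1]$ to the edges of $A$. A* query *multiplies a vector by one of the following matrices or its transpose: $A$ itself, or the 0/1 matrix of $\{e:t_e\le2^{-i}\}$ for a table $t$ and an integer $0\le i\le\log_2n$. A procedure is* cheap *if it uses $\tilde O(1)$ tables, $\tilde O(1)$ queries, and $\tilde O(n)$ other operations, including lookups of single entries.*

Many cheap procedures can share their tables, and their queries can then be answered together by matrix multiplication.

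A *rectangle* is a set of rows times a set of columns. A *piece* consists of the edges in a rectangle, minus an explicit list of $\tilde O(n)$ edges. A query can be restricted to a piece by masking its input and output and subtracting the contributions of the listed edges.

A non-negative function on an edge set is *thin* if, for every $S\subseteq V$, its sum over the edges with both ends in $S$ is at most $\tilde O(1)\,|S|$. The hidden factor will always be known in advance.

Our first tool is the shifted grid construction of Chan (1998). Put $\Gamma=3(D+1)\sqrt D$.

**Lemma 8** *Given an embedding $z$ and $r>0$, one can find in $\tilde O(n)$ operations partitions $\mathcal P_0,\dots,\mathcal P_D$ of $V$ into parts of diameter at most $\Gamma r$, and an index $j(u)$ for each vertex, with the following properties. Say that $v$ is* far from *$u$ if they lie in different parts of $\mathcal P_{j(u)}$. Then far pairs have $\|z_u-z_v\|>r$. Moreover, the far pairs with $u$ on a given side and $v$ on the other form an explicit union of $\tilde O(1)$ rectangles.*

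**Proof** Let $\mathcal P_j$ be induced by the grid with boundaries $3r(j+(D+1)\mathbb Z)$ in each coordinate. An interval of length $2r$ contains at most one multiple of $3r$. So each coordinate of $z_u$ is within $r$ of a boundary for at most one $j$. Let $j(u)$ be an index excluded by none of the $D$ coordinates.

Number the non-empty cells of each grid with $O(\log n)$ bits. For each $j$, bit position and bit value, form one rectangle. It pairs the vertices $u$ with $j(u)=j$ whose cell has that bit value with the vertices $v$ whose cell has the other value. ∎

**Lemma 9** *Let $F$ be a piece, $z$ an embedding, $\theta\in\{1,2\}$ and $\pi_0\ge1/n$. Suppose that*
$$\pi_e=\min\{1,\pi_0+\|z_u-z_v\|^\theta\}$$
*is thin on $F$. Then a cheap procedure lists $\{e\in F:t_e\le\pi_e\}$ for a fresh table $t$.*

**Proof** First let $F'$ be the intersection of $F$ with a rectangle, and suppose $2^{-i}\le\tilde O(1)\pi_e$ on $F'$. We show how to list $F''=\{e\in F':t_e\le2^{-i}\}$.

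By thinness and Chernoff's bound, for a large enough $\sigma=\tilde O(1)$, a fixed set $S$ spans more than $\sigma|S|$ edges of $F''$ with probability at most $2^{-\sigma|S|}$. There are at most $(2n)^s$ sets of size $s$, so with high probability no set does. Hence in every induced subgraph of $F''$, at least half of the vertices have degree at most $4\sigma$.

Two queries identify these low-degree vertices. We find their neighbors by isolation, as one finds witnesses of Boolean matrix products (Seidel, 1995). Hash the vertices into $8\sigma$ random buckets. For each bucket, query its indicator vector, and the same vector weighted by vertex indices. This reveals any neighbor that is the only neighbor in its bucket. For a given neighbor of a low-degree vertex, that happens with probability at least $1/2$, so $O(\mathcal L)$ repetitions find them all. Delete the low-degree vertices and repeat. After $O(\log n)$ rounds, $F''$ is listed.

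It remains to cover the desired sample by $\tilde O(1)$ such sets $F''$. Edges with $\|z_u-z_v\|^\theta\le\pi_0$ are covered by taking $F'=F$ and the largest $i$ with $2^{-i}\ge\min\{1,2\pi_0\}$. For this $i$ we have $2^{-i}\le4\pi_e$ throughout $F$.

Any other edge has $\pi_e\in(2^{-i-1},2^{-i}]$ for some $i\le\log_2n$, and then $\|z_u-z_v\|^\theta>2^{-i-2}$. For each $i$, apply Lemma 8 with $(\Gamma r)^\theta=2^{-i-2}$. The edges just described are far pairs. Conversely, every far edge has $\pi_e\ge2^{-i-2}/\Gamma^2$. So the listing procedure applies to each rectangle of far pairs.

Finally, look up $t_e$ for every listed edge and keep those with $t_e\le\pi_e$. ∎

### 4.2 Resistance Embeddings

We need two embeddings of a piece. One represents its effective resistances. The other represents resistances under conductances that depend on the embedding itself, and is a regularized form of $\ell_1$ Lewis weights. The proof combines the contraction argument of Cohen and Peng (2015) with the gradual removal of a ridge term used by Kapralov et al. (2014).

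**Lemma 10** *Let $F$ be a piece on which the constant $\rho\in[1/n,\tilde O(1)]$ is thin. Put $c(x)=1$ if $\theta=2$, and $c(x)=1/(\rho+x)$ if $\theta=1$. A cheap procedure finds an embedding $z$ such that, with $\delta_e=\|z_u-z_v\|$ and $L_c=\sum_{e\in F}c(\delta_e)b_eb_e^\top$:*

1. *$\|z_u-z_v\|^2\approx_{C_0}R_{L_c}(u,v)$ whenever $u$ and $v$ are connected in $F$, for an absolute constant $C_0\ge1$;*
2. *$\rho+\delta_e^\theta$ is thin on $F$.*

**Proof** For positive definite $M$ define
$$\Phi_\gamma(M)=\gamma I+\sum_{e\in F}c(\|b_e\|_{M^{-1}})\,b_eb_e^\top.$$
If $M\approx_aM'$, the arguments of $c$ differ by a factor of at most $\sqrt a$. Hence $\Phi_\gamma(M)\approx_{\sqrt a}\Phi_\gamma(M')$.

We maintain an explicit matrix $M$, equal to $\gamma I$ plus a Laplacian with $\tilde O(n)$ edges, such that
$$M\approx_{128}\Phi_\gamma(M).\tag{2}$$
Since $c\le n$, this holds for $\gamma=4n^2$ and $M=\gamma I$.

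To halve $\gamma$, obtain $z$ from $M$ by Fact 4 and consider $M^\circ=\frac\gamma2I+L_c$. Then
$$M^\circ\approx_2\Phi_{\gamma/2}(M)\approx_2\Phi_\gamma(M)\approx_{128}M.$$
So $s_e=c(\delta_e)b_e^\top(M^\circ)^{-1}b_e$ is within a constant factor of $c(\delta_e)\delta_e^2$. It follows that $\rho+\delta_e^\theta$ is within a constant factor of $\rho+s_e$. For $\theta=1$ this uses $\delta-\rho\le\delta^2/(\rho+\delta)\le\delta$.

The edges inside a set $S$ contribute to $L_c$ a matrix of rank at most $|S|$ that is dominated by $M^\circ$. Their scores $s_e$ thus sum to at most $|S|$. This proves property 2 at every step.

After rescaling $z$, we can therefore use Lemma 9 to sample with $\pi_e=\min\{1,K(\rho+\delta_e^\theta)\}$, where $K$ is a large multiple of $\mathcal L$. Let $M'$ be $\frac\gamma2I$ plus the Laplacian of the sample with weights $c(\delta_e)/\pi_e$. The sample has $\tilde O(n)$ edges, and (1) gives $M'\approx_2M^\circ$. Thus $M'\approx_{1024}M$, and
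$$\Phi_{\gamma/2}(M')\approx_{32}\Phi_{\gamma/2}(M)\approx_4M'.$$
This restores (2).

At every step $\delta_e\le\sqrt{8/\gamma}$. The non-zero eigenvalues of $L_c$ are therefore at least $(2n)^{-2}\min\{1,(\rho+\sqrt{8/\gamma})^{-1}\}$, which exceeds $\gamma/2$ after $O(\mathcal L)$ halvings. At that point $M^\circ\approx_2L_c$ on the range of $L_c$, and this range is invariant under both matrices. Together with $M^\circ\approx_{512}M$, this gives property 1. ∎

### 4.3 Pieces of Small Resistance Diameter

Jambulapati et al. (2024) sparsify directed graphs within clusters of small resistance diameter. We need such a decomposition with an additional property: its parts must be pieces, so that queries give their degrees exactly. The following lemma makes this possible. It can be viewed as a resistance analogue of the fact that few edges of a simple graph cross its non-trivial minimum cuts (Kawarabayashi and Thorup, 2019).

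**Lemma 11** *In a simple bipartite graph with $\nu$ vertices and unit weights, at most $\nu/10$ edges have both endpoints of degree at least $\Delta$ and effective resistance above $72/\Delta$.*

**Proof** Let $L$ be the Laplacian, $\zeta_u=L^{+/2}\mathbf 1_u$, and $r^2=8/\Delta$. Among the vertices of degree at least $\Delta$ on one side, choose a maximal set $T$ whose points $\zeta_u$ are more than $r$ apart.

For each vertex on the opposite side, join its neighbors in $T$ by a path. The result is a multigraph on $T$ with at least $|T|\Delta-\nu$ edges. Its Laplacian $L_T$ satisfies $L_T\preceq4L$, because each new edge stands for two old edges and each old edge is used at most twice. Since $L_T$ has rank at most $|T|$,
$$(|T|\Delta-\nu)\,r^2\le\operatorname{tr}(L^+L_T)\le4|T|.$$
Hence $|T|\le2\nu/\Delta$.

Do this on both sides, and let $\Pi$ be the orthogonal projection onto the span of the chosen points. It has rank at most $4\nu/\Delta$. By maximality, $\|(I-\Pi)\zeta_u\|\le r$ for every vertex of degree at least $\Delta$. An edge as in the statement has $\|\zeta_u-\zeta_v\|^2>9r^2$, and therefore $\|\Pi(\zeta_u-\zeta_v)\|^2>5r^2=40/\Delta$. On the other hand, summing over all edges,
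$$\sum_{(u,v)}\|\Pi(\zeta_u-\zeta_v)\|^2=\operatorname{tr}(\Pi L^{+/2}LL^{+/2})\le4\nu/\Delta.\qquad∎$$

**Lemma 12** *Let $F_0$ be the set of edges in a rectangle, and $L$ its Laplacian with unit weights. A cheap procedure partitions $F_0$ into $\tilde O(n)$ listed edges and $\tilde O(1)$ pieces. Each piece $F$ comes with a constant $\rho\in[1/n,\tilde O(1)]$, thin on $F$, such that $R_L(u,v)\le\rho$ whenever $u$ and $v$ are connected in $F$.*

**Proof** Let the rectangle have sides $S$ and $T$, with $|S|\ge|T|$ by symmetry, and put $\nu=|S|+|T|$. Compute all degrees. Compute an embedding $z$ by Lemma 10 with $\theta=2$ and the thin constant $1/n$.

The *scale* of an edge is the power of two $\Delta$ such that the smaller of its two degrees lies in $[\Delta,2\Delta)$. There are at most $g=1+\lfloor\log_2n\rfloor$ scales, and the edges of one scale are those in two disjoint rectangles.

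For each scale apply Lemma 8 with $r^2=72C_0/\Delta$. Call an edge of this scale *exceptional* if its end in $T$ is far from its end in $S$. Such an edge has resistance above $72/\Delta$. By Lemma 11 there are at most $g\nu/10$ exceptional edges in all. They are exactly the edges in a known union of $\tilde O(1)$ rectangles.

Call $u\in S$ *good* if it has at most $g$ edges in each of these rectangles, and *bad* otherwise. Queries tell us which vertices are good. At most $\nu/10\le|S|/5$ vertices are bad. List the exceptional edges at good vertices by the hashing step of Lemma 9.

Group the remaining edges at good vertices $u$ by their scale, by which of the two rectangles of that scale contains them, and by $j(u)$. Each group $F$ is a piece. All its edges stay within the parts of a single partition $\mathcal P_j$, and hence so do its connected components. Connected vertices therefore have resistance at most
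$$\rho=C_0\Gamma^2r^2=72C_0^2\Gamma^2/\Delta.$$
Every edge of $F$ has an end of degree below $2\Delta$, so any $s$ vertices span at most $2\Delta s$ edges of $F$. Thus $\rho$ is thin on $F$.

The edges not yet treated lie in the rectangle formed by the bad vertices and $T$. It has at most $3\nu/5$ vertices. Recurse on it until one side is empty, which takes $O(\log n)$ rounds. Resistance bounds obtained in a subgraph remain valid for $L$. ∎

### 4.4 Restoring the Row and Column Sums

We now sample a piece and repair its degrees with an electrical flow. Electrical repair and the two-sided variance argument below are ideas of Jambulapati et al. (2024); see also Peng et al. (2026). In our setting the flow cannot use the dense piece. We route it through a separate sample, and the Lewis weights keep that sample from being overloaded.

**Lemma 13** *Let $F$, $\rho$ and $L$ be as in Lemma 12. Let $w_e=\phi_uA_{uv}\psi_v$ on $F$, with $\phi_u,\psi_v\in[1,2]$. If $\eta\le1$ and $1/\eta=\tilde O(1)$, a cheap procedure finds an $\eta$-sparsifier of $w$ relative to $L$.*

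**Proof** *Construction.* Apply Lemma 10 with $\theta=1$ and put $\tau_e=\rho+\delta_e$. Then $\tau$ is thin, and
$$L_c=\sum_{e\in F}b_eb_e^\top/\tau_e,\qquad b_e^\top L_c^+b_e\le C_0\tau_e^2.$$
Let $K$ be a large multiple of $\mathcal L/\eta^2$, and put $\pi_e=\min\{1,K\tau_e\}$. By Lemma 9, draw two independent samples with these probabilities, with indicators $\chi_e$ and $\chi'_e$. Both have $\tilde O(n)$ edges.

Put $h_e=\chi_e/\pi_e$ and $C=\operatorname{diag}(h_e/\tau_e)$. Let $B$ have rows $b_e^\top$, and let $H=B^\top CB$. Apply (1) once with $M=L_c$, and once with $M=L$, using $b_e^\top L^+b_e\le\rho\le\tau_e$. This gives
$$H\approx_2L_c,\qquad b_e^\top H^+b_e\le2C_0\tau_e^2,\qquad\sum_eh_eb_eb_e^\top\preceq2L.\tag{3}$$
Fix a first sample satisfying (3), and define
$$\xi_e=w_e(\chi'_e/\pi_e-1),\qquad f=CBH^+B^\top\xi,\qquad g=\xi-f,\qquad\tilde w=w+g.$$
The vector $\tilde w$ is supported on the two samples. Since $H$ and $B^\top$ have the same range, $B^\top g=0$. This is property 1 of Definition 5.

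*Moments.* The $\xi_e$ are independent with mean zero, and vanish when $\pi_e=1$. They satisfy $|\xi_e|\le8/(K\tau_e)$ and $\mathbb E\xi_e^2\le64/(K\tau_e)$. Hence $B^\top\mathbb E[\xi\xi^\top]B\preceq(128/K)H$, and
$$\mathbb Eff^\top\preceq\frac{128}K\,CBH^+B^\top C\preceq\frac{128}K\,C.\tag{4}$$
The last step holds because $C^{1/2}BH^+B^\top C^{1/2}$ is a projection. Since $gg^\top\preceq2\xi\xi^\top+2ff^\top$ and $\tau_e\ge\rho$,
$$\mathbb Egg^\top\preceq\frac{256}{K\rho}\operatorname{diag}(1+h_e).\tag{5}$$

*Property 2.* Choose a root in each component of $F$. For an edge $e=(u,v)$ whose component has root $o$, put
$$\beta_e=L^{+/2}b_e,\qquad\alpha_e=L^{+/2}b_{vo},\qquad\alpha'_e=L^{+/2}b_{uo}.$$
All three have squared length at most $\rho$. For $a\in\mathbb R^F$ define $Z(a)=\sum_ea_e\beta_e\alpha_e^\top$.

Either end of an edge determines its root. Because $g$ has zero row and column sums, terms that depend on only one end cancel when summed against $g$. Thus
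$$Z(g)=L^{+/2}\Big(\sum_eg_e\mathbf 1_u\mathbf 1_v^\top\Big)L^{+/2}=-\sum_eg_e\alpha'_e\beta_e^\top.\tag{6}$$
The same cancellation gives
$$\sum_eg_ex_uy_v=\sum_eg_e(x_u-x_v)(y_v-y_o)=(L^{1/2}x)^\top Z(g)(L^{1/2}y).$$
It therefore suffices to bound $\|Z(g)\|$.

Suppose a random vector $a$ has $\mathbb Eaa^\top\preceq(s/\rho)\operatorname{diag}(1+h_e)$. Apply this bound to each coordinate of $Z(a)^\top x$ and sum. By (3),
$$\mathbb E\|Z(a)^\top x\|^2\le\frac s\rho\sum_e(1+h_e)(\beta_e^\top x)^2\|\alpha_e\|^2\le3s\|x\|^2.\tag{7}$$
With (5) this gives $\|\mathbb EZ(g)Z(g)^\top\|\le768/K$. The last expression in (6) gives the same bound for $\mathbb EZ(g)^\top Z(g)$, by (7) with $\alpha'_e$ in place of $\alpha_e$.

Next put $f^e=CBH^+b_e$, so that
$$Z(g)=\sum_e\xi_e\big(\beta_e\alpha_e^\top-Z(f^e)\big)$$
is a sum of independent mean-zero matrices. We have $\|\beta_e\alpha_e^\top\|\le\rho\le\tau_e$. By the Cauchy–Schwarz inequality and (3),
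$$f^e(f^e)^\top\preceq(b_e^\top H^+b_e)\,C\preceq2C_0\tau_e^2\,C.$$
Since $C\preceq\operatorname{diag}(h_e)/\rho$, inequality (7) gives $\|Z(f^e)\|\le\sqrt{6C_0}\,\tau_e$. Each summand thus has norm $O(1/K)$. Fact 1 now yields $\|Z(g)\|\le\eta/2$ with high probability.

*Property 3.* For $e$ in the first sample,
$$f_e/h_e=\sum_{e'}\xi_{e'}\,b_e^\top H^+b_{e'}/\tau_e.$$
By (3), $|b_e^\top H^+b_{e'}|\le2C_0\tau_e\tau_{e'}$, so each term is at most $16C_0/K$ in absolute value. By (3) and the first inequality in (4), the variance is at most $256C_0/K$. Fact 1 gives $|f_e|\le\eta h_e/4$ for all $e$. Since $\tilde w_e\ge-|f_e|$, the last part of (3) gives property 3 with $\eta/2$.

*Cost.* The vector $B^\top\xi$ is the difference between the signed degrees of the second sample and those of $w$. The latter take two queries. Apply $H^+$ by Fact 3, and route the remaining degree error along a spanning forest of the first sample. Property 1 then holds exactly. A moderate solver accuracy keeps the computed flow within $\eta/(2+2\rho)$ of $f$ in the $\ell_1$ norm. This adds at most $\eta/2$ to the bounds in properties 2 and 3. ∎

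**Proposition 14** *Let $A$ be a non-negative $n\times n$ matrix whose non-zero entries are moderate. Let $s\ge n$ pairs $(\phi,\psi)$ of vectors with moderate positive entries be given. In $\tilde O(\mathsf{MM}(n,s))$ operations one can find, for every pair, a $\frac1{20}$-sparsifier of $\operatorname{diag}(\phi)A\operatorname{diag}(\psi)$ relative to its own Laplacian.*

**Proof** Split the entries of $A$, $\phi$ and $\psi$ into dyadic ranges. This divides each rescaled matrix into $\tilde O(1)$ classes. Up to a scalar factor, each class is a rectangle in one of $\tilde O(1)$ matrices that depend only on $A$, and its weights have the form required by Lemma 13.

Apply Lemma 12 to each class and keep its listed edges unchanged. Apply Lemma 13 to each piece, with $\eta$ equal to $1/20$ divided by the number of pieces in the class. The normalized weights are at least one, so the result is a $\frac1{20}$-sparsifier relative to the weighted Laplacian of the class. Summing over the classes preserves properties 1 and 3, and it preserves property 2 by the Cauchy–Schwarz inequality.

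Run these $\tilde O(s)$ cheap procedures in lockstep. Those that work on the same dyadic part of $A$ use the same sequence of tables. Each procedure individually still sees fresh independent tables, and the union bound needs no independence between procedures.

There are $\tilde O(1)$ query matrices, built in $\tilde O(n^2)$ operations, and $\tilde O(1)$ rounds of queries. In each round, all queries to one matrix form a single product with an $n\times\tilde O(s)$ matrix. The remaining work is $\tilde O(ns)$. ∎

### 4.5 Computing the Kernel

We find the rescaling by halving a diagonal shift, following Ahmadinejad et al. (2019).

**Theorem 15** *Let $\lambda>0$, $\varepsilon\in(0,1/2)$ and $\kappa$ be given. Consider graphs with $n$ vertices, $d$ labels and non-negative weights, as in Section 3.1, and assume that every pair to be compared is $\kappa$-bounded. With high probability, a randomized algorithm computes to additive error $\varepsilon$:*

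- *(a) one value $k_\lambda(G,G')$ in $\tilde O(d\,\mathsf{MM}(n,n))$ operations;*
- *(b) all entries of the kernel matrix of $m$ graphs in $\tilde O(dm\,\mathsf{MM}(n,mn))$ operations;*
- *(c) one value in $\tilde O(n^2+nE)$ operations, if the $A_l$ and $A'_l$ are given as lists with $E$ non-zero entries in total. With one label per edge this is $\tilde O(n^3)$ for any $d$.*

*In each case it also returns the vector $(I-\lambda W_\times)^{-1}p_\times$, for every pair compared, to error $\varepsilon$ in the $\ell_1$ norm.*

**Proof** Put $M_\alpha=(1+\alpha)I-Q$. By Lemma 6 it suffices to apply a solver for $M_0$ to the vector $(p_\times,0)$ with accuracy $\varepsilon/(2n^2)$. For $\alpha\ge0$ the Neumann series gives, entrywise,
$$I/(1+\alpha)\le M_\alpha^{-1}\le M_0^{-1}.\tag{8}$$
In particular $\|M_\alpha^{-1}\|\le\Lambda$. Since $Q\le M_0^{-1}$ entrywise, also $\|Q\|\le\Lambda$.

Call a solver *fast* if it uses $\tilde O(1)$ products with $Q$ or $Q^\top$ and $\tilde O(dn^2)$ other operations. We construct fast solvers for $M_\alpha$ and $M_\alpha^\top$ at $\alpha=2\Lambda,\Lambda,\Lambda/2,\dots$. The arguments for the transposes are identical. At $\alpha=2\Lambda$, Lemma 2 applies with $M'=(1+\alpha)I$.

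*Halving the shift.* Suppose we have fast solvers at $2\alpha$. The vector $y=M_0^{-1}\mathbf 1$ has entries in $[1,\Lambda]$ and satisfies $M_{2\alpha}y\ge2\alpha y$. So the non-negative matrix
$$I-M_{2\alpha}^{-1}M_\alpha=\alpha M_{2\alpha}^{-1}$$
maps $y$ to at most $y/2$. It therefore contracts the norm $\max_i|x_i|/y_i$ by $1/2$, and Lemma 2 gives temporary solvers at $\alpha$.

Use them to find $\phi$ and $\psi$ such that all entries of $M_\alpha^\top\phi$ and $M_\alpha\psi$ lie in $[1/2,3/2]$. By (8), $\phi$ and $\psi$ have moderate positive entries. Hence
$$P=\operatorname{diag}(\phi)M_\alpha\operatorname{diag}(\psi)=P_0-J$$
is dominant, where $P_0$ is diagonal and $J=\operatorname{diag}(\phi)Q\operatorname{diag}(\psi)$.

Let $L_J=\sum_{u,v}J_{uv}b_{uv}b_{uv}^\top$. The symmetric part of $P$ is
$$U=\tfrac12L_J+\tfrac12\operatorname{diag}(P\mathbf 1+P^\top\mathbf 1).$$
Its eigenvalues are moderate, and $L_J\preceq2U$.

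*A sparse preconditioner.* Every block of $J$ is a rescaling of some $\hat A_l$ or $\hat A'_l$. Replace each block by its sparsifier from Proposition 14, and call the result $\tilde J$. Put
$$L_-=\sum_{u,v}\max\{0,-\tilde J_{uv}\}\,b_{uv}b_{uv}^\top,\qquad\tilde P=P_0-\tilde J+L_-.$$
The matrix $\tilde P$ has $\tilde O(dn^2)$ non-zero entries, no positive off-diagonal entries, and the same row and column sums as $P$. The Laplacians of the blocks add up to $L_J$. So Definition 5 and the Cauchy–Schwarz inequality give
$$|x^\top(\tilde P-P)x'|\le\tfrac1{10}\|x\|_{L_J}\|x'\|_{L_J}\le\tfrac15\|x\|_U\|x'\|_U\quad\text{for all }x,x'.$$
In particular $\tilde P$ is dominant and $x^\top\tilde Px\ge\frac45\|x\|_U^2$. The latter implies $\|U^{1/2}\tilde P^{-1}U^{1/2}\|\le5/4$. Consequently
$$\|U^{1/2}(I-\tilde P^{-1}P)U^{-1/2}\|\le\tfrac54\cdot\tfrac15=\tfrac14.$$

Fact 3 and Lemma 2 now give a fast solver for $P$, and hence for $M_\alpha$. This solver makes no calls to earlier solvers, so the logarithmic factors do not compound from one stage to the next.

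*Removing the shift.* After $O(\log\Lambda)$ stages we have $\alpha\le1/(2\Lambda)$. Then $\|I-M_\alpha^{-1}M_0\|=\alpha\|M_\alpha^{-1}\|\le1/2$, and Lemma 2 gives a fast solver for $M_0$.

*Cost.* For (a), each stage applies Proposition 14 to at most $2d$ matrices with $s=n$. A product with $Q$ or $Q^\top$ consists of at most $2d$ products of $n\times n$ matrices.

For (b), run all pairs in lockstep on a common schedule, which is possible because they share $\Lambda$. There are at most $dm$ matrices $\hat A_l$, and each occurs in at most $2mn$ blocks. Treat all these occurrences together, both in Proposition 14 and in the products with $Q$ and $Q^\top$. The remaining work is $\tilde O(m^2dn^2)$, which is within the stated bound.

For (c), the matrix $Q$ has at most $nE$ non-zero entries. Form it explicitly, omitting the auxiliary indices whose row and column both vanish, and take $\tilde P=P$. ∎

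The exponents in Table 1 follow from the estimates for $\mathsf{MM}$ in Section 2.1.

## 5. Extensions and a Lower Bound

### 5.1 Choosing the Decay Factor

Vishwanathan et al. (2010) point out that the admissible range of $\lambda$ is usually unknown. For undirected graphs it can be found at the cost of a few kernel evaluations.

**Corollary 16** *If all $A_l$ and $A'_l$ are symmetric and non-negative, then $\xi_1$ can be computed to relative error $\varepsilon$, with high probability, in $d\,\mathsf{MM}(n,n)\operatorname{polylog}(dn/\varepsilon)$ operations.*

**Proof** To test a value $\lambda$, run Theorem 15(a) with $p=p'=\mathbf 1$, $\kappa=4n^2/\varepsilon$ and error $1/4$. Accept if it returns, within its budget, a vector $x>0$ with $\lambda W_\times x<x$. Acceptance certifies $\lambda\xi_1<1$.

Conversely, suppose $\lambda\xi_1\le1-\varepsilon/4$. Then the pair is $\kappa$-bounded and $\|I-\lambda W_\times\|\le2$. With high probability $x\ge\frac34\mathbf 1$ and $(I-\lambda W_\times)x\ge\frac12\mathbf 1$, so the test accepts.

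Let $\sigma=\mathbf 1^\top W_\times\mathbf 1$, which we may assume is positive. Then $\sigma/n^2\le\xi_1\le\sigma$. Bisection on $[1/(2\sigma),n^2/\sigma]$ finds an accepted $\lambda_1$ and a rejected $\lambda_2\le(1+\varepsilon/4)\lambda_1$. These satisfy $(1-\varepsilon/4)/\lambda_2<\xi_1<1/\lambda_1$. ∎

All smaller decay factors can also be handled at once, for directed graphs as well.

**Corollary 17** *Under the assumptions and within the bounds of Theorem 15, one can compute a piecewise polynomial with $\tilde O(1)$ coefficients that approximates $t\mapsto k_t(G,G')$ to error $\varepsilon$ on $[0,\lambda]$.*

**Proof** The function $f(s)=k_{s\lambda}(G,G')$ has non-negative Taylor coefficients. It is bounded by $\kappa$ on the unit disk, and $f'(1)\le\mathbf 1^\top R^2\mathbf 1\le\kappa^2$. So a constant suffices within distance $\varepsilon/(2\kappa^2)$ of $1$.

Cover the rest of $[0,1]$ by $O(\mathcal L)$ intervals $[1-2^{-j},1-2^{-j-1}]$. For each of them, the Bernstein ellipse with parameter $4$ lies in the unit disk. Chebyshev interpolation of degree $N$ then has error $O(\kappa4^{-N})$, and it amplifies errors in the data by $O(\log N)$ (Trefethen, 2013, Theorems 8.2 and 15.2). Take $N=O(\mathcal L)$ and evaluate $f$ at the nodes by Theorem 15. ∎

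### 5.2 Gaussian Edge Kernels

For infinite-dimensional edge kernels, Vishwanathan et al. (2010) need $O(n^4)$ time per iteration. One common such kernel falls within our method.

**Corollary 18** *Let the edges carry non-negative weights and attributes in a fixed bounded box of fixed dimension. Let each entry of $W_\times$ be the product of the two edge weights and $\exp(-\|x-x'\|^2)$, where $x,x'$ are the two attributes. For a $\kappa$-bounded pair, the kernel can be computed to error $\varepsilon$, with high probability, in $\tilde O(\mathsf{MM}(n,n))$ operations.*

**Proof** For $h\le1$, Poisson summation gives
$$\frac{2h}{\sqrt\pi}\sum_{t\in h\mathbb Z}e^{-2(x-t)^2}e^{-2(x'-t)^2}=e^{-(x-x')^2}\big(1+O(e^{-\pi^2/(4h^2)})\big).$$
Put $\delta=\varepsilon/(2\kappa^2)$, and let $1/h$ be a large multiple of $\sqrt{\log(1/\delta)}$. Discard the points $t$ farther than $1/h$ from the attribute range. Take products over the coordinates and scale down slightly.

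This gives $\tilde O(1)$ non-negative features whose weight matrix lies entrywise between $(1-\delta)W_\times$ and $W_\times$. The pair remains $\kappa$-bounded, and the kernel changes by at most $\delta\,\mathbf 1^\top R(\lambda W_\times)R\mathbf 1\le\delta\kappa^2$. Apply Theorem 15(a) with error $\varepsilon/2$. ∎

### 5.3 Triangle Counting

The exponent in Theorem 15(a) equals the best known exponent for counting triangles. The next reduction is that of Potechin and Shallit (2020) for unary automata, read as a statement about kernels.

**Proposition 19** *Let $c\ge2$. Suppose the kernel of every $\kappa$-bounded pair of unlabeled directed graphs can be computed to error $1/3$ in $n^c\operatorname{polylog}(n\kappa)$ operations. Then the triangles of an $n$-vertex graph can be counted in $n^c\operatorname{polylog}n$ operations.*

**Proof** Let $G$ consist of four ordered copies of the vertex set. Direct the edges of the input graph, in both orientations, from each copy to the next. In the first and last copies add the path $1\to2\to\dots\to n$. Walks start at vertex $1$ of the first copy and stop at vertex $n$ of the last.

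A walk that leaves the first copy at $i$ and enters the last at $i'$ has length $n+2+i-i'$. Let $G'$ be a directed path with $n+2$ edges, started at its first vertex and stopped at its last, and padded with isolated vertices. Then $k_1(G,G')$ counts the walks with $i=i'$, so it is six times the number of triangles. Both graphs are acyclic and have $n^{O(1)}$ walks, so $\kappa=n^{O(1)}$ suffices. ∎

## 6. Discussion and Outlook

For unlabeled graphs, matrix multiplication time already follows from repeated squaring (Smith, 1968), because the square of a Kronecker product is again a Kronecker product. With two or more labels, squaring multiplies the number of terms. Theorem 15 shows that the same exponent is nevertheless attainable for any fixed label set, even when $\lambda$ is close to its critical value, provided $\log(\kappa/\varepsilon)=n^{o(1)}$.

The gain concerns dense graphs on which long walks matter. When the series converges quickly, fixed-point iteration with fast matrix multiplication is equally good. For graphs with $O(n)$ edges we only match the bound of Ahmadinejad et al. (2019). Our analysis counts arithmetic operations, its logarithmic factors are large, and we make no claim about practical speed or floating-point stability.

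Several questions remain. We compute the kernel to high precision, and do not settle the cost of solving generalized Sylvester equations exactly. The method needs non-negative features, so it does not cover arbitrary edge kernels. Finally, the spectral method for unlabeled graphs allows arbitrary convergent weights on walk lengths. It would be interesting to reach matrix multiplication time for such weights on labeled graphs as well.
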